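\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title[Highly symmetric qubit POVMs and Bessel's inequality]
{The minimum entropy of highly symmetric qubit POVMs via Bessel's inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
S\l omczy\'nski and Szymusiak showed that the Shannon entropy of a highly
symmetric normalized rank-$1$ POVM on a qubit is minimal exactly at the pure
states orthogonal to one of its elements. We give a short proof of this
theorem, uniqueness included, that can be checked by hand. The entropy is
expanded in a power series. For each of the six centrally symmetric solids, a
single application of Bessel's inequality then controls all but the first few
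terms and also yields uniqueness. The argument needs no interpolation
polynomials, no description of orbit spaces and no computer algebra.

\smallskip
\noindent Keywords: POVM, entropy, symmetry, positive definite kernel,
Bessel's inequality

\noindent MSC: 81P15, 94A17, 42A82, 52B15
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

When a qubit is measured with more than two equally weighted rank-$1$ effects,
no input state makes the outcome certain. It is then natural to ask which
states come closest, in the sense that they minimize the Shannon entropy of the
outcome. For a symmetric measurement the answer also determines the
\textsl{informational power}, the largest amount of classical information that
the measurement can extract from an ensemble of states \cite{DDS,OCMB}.

S\l omczy\'nski and Szymusiak \cite{SS} answered this question for the
\textsl{highly symmetric} POVMs (HS-POVMs) in dimension two. The Bloch vectors
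of such a POVM form a regular polygon, a Platonic solid, a cuboctahedron or an
icosidodecahedron, and \textit{the entropy is minimal if and only if the Bloch
vector of the input state is antipodal to a vertex} \cite[Theorem~2]{SS}. The
polygons, the tetrahedron and the octahedron had been treated earlier, see
e.g.\ \cite{DDS,OCMB,San}. The aim of this paper is to give a simpler proof of
the whole theorem.

In \cite{SS} the entropy is bounded from below by a polynomial obtained from
Hermite interpolation. For the polygons, tetrahedron, octahedron and
icosahedron this polynomial is constant on the relevant circle or sphere. That
part of the argument has since been put in the general setting of designs
\cite{Dal,Bor1,BDHSS}. For the other four solids the polynomial has to be
computed in terms of explicit invariants and then minimized. In the case of the
icosidodecahedron this uses the inequalities defining the icosahedral orbit
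space, and a Sturm chain whose coefficients involve logarithms and whose signs
are found by computer. A separate argument gives uniqueness. We know of no
other treatment of the cuboctahedron or the icosidodecahedron.

Our strategy is the following. The difference between the entropy of a given
pure state and the claimed minimum is a series, with positive coefficients, in
differences of moments. For the polygons each term of this series is
non-negative, and the tetrahedron is settled by Jensen's inequality. The other
six solids are centrally symmetric. For each of them we take the polynomial $K$
whose roots are the inner products of non-collinear vertices, and use it to
pass from the moment differences $d_n$ to a new sequence $e_n$. As a kernel on
the sphere, $K$ is positive definite and makes non-collinear vertices
orthogonal. Bessel's inequality therefore gives $e_N\geq0$ for $N=\deg K$. From
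that index on the sequence is non-decreasing, and its limit is positive unless
the state is one of the claimed minimizers. Only the terms with $n<N$ remain.
They vanish for the octahedron, cube and icosahedron, and they take a few lines
for the dodecahedron and cuboctahedron. For the icosidodecahedron they are
bounded by discarding squares from three identities. The identities are read
off from one table of rational numbers, and the only non-rational estimate in
the proof is $\ln2>0.6931$.

Several ingredients have a history. The reduction of extremal problems on the
sphere to sums of powers of inner products goes back to Stolarsky \cite{Sto};
see \cite{NR} for further results on sums of powered distances. The
monotonicity of $e_n$ comes from the sign of $(1-t^2)K(t)^2$, which is also
what controls the interpolation error in \cite{SS,Bor1}. Polynomials vanishing
at the inner products of a configuration are a standard tool since \cite{DGS},
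and the inequality $e_N\geq0$ is a spherical analogue of Fej\'er's bound for
the sum of squares of Lagrange polynomials \cite{Fej}. The absence of
icosahedral harmonics of degree $8$ was exploited for a related problem in
\cite{Bor2}. Inner products of gradients of invariants are a classical source
of inequalities \cite{AS}. Finally, it is observed in \cite[Remark~2]{SS} that
the tetrahedron can be handled through the sum of squared probabilities.

Sec.~\ref{HS} recalls the definition of HS-POVMs and, for completeness, derives
their list. In Sec.~\ref{ENT} we expand the entropy. Sec.~\ref{GLO} presents
the method and the proof of the main theorem, and Sec.~\ref{POW} deduces the
value of the informational power. No result of \cite{SS} is used.

\section{Highly symmetric POVMs in dimension two}
\label{HS}

We identify a qubit state $(\mathbb I+r\cdot\sigma)/2$ with its \textsl{Bloch
vector} $r\in\mathbb R^3$, $|r|\leq1$, where $\sigma$ is the vector of Pauli
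matrices. Pure states form the sphere $S^2$, and orthogonal states are
antipodal. A set $B\subset S^2$ of $k\geq2$ points with $\sum_{w\in B}w=0$
defines the \textsl{normalized rank-$1$ POVM} with effects
$(\mathbb I+w\cdot\sigma)/k$, $w\in B$. In the state $r$ the outcome $w$ has
probability $(1+r\cdot w)/k$.

Let $G\subset O(3)$ be the group of all orthogonal maps preserving $B$.
Following \cite{SS}, we call the POVM \textsl{highly symmetric} if $G$ is
transitive on $B$ and the stabilizer $G_v$ of a point $v\in B$ is not properly
contained in the stabilizer of any point of $S^2$. We need one direction of the
classification found in \cite[Theorem~1]{SS}.

\begin{proposition}
\label{list}
If $B$ defines a HS-POVM, then it is the vertex set of a regular polygon in a
great circle (possibly a digon), of a Platonic solid, of a cuboctahedron or of
an icosidodecahedron.
\end{proposition}

\begin{proof}
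Assume that $B$ is not a digon. Then $B$ spans at least a plane, so $G$ is
finite. Since $|G|\geq k\geq3$, the group $G^+$ of rotations in $G$ is
non-trivial. Thus some point has a non-trivial stabilizer, and so $G_v$ is
non-trivial too.

Suppose that $G_v$ contains no non-trivial rotation. Then it is generated by a
reflection $s$. There is no other reflection in $G$, for a point common to the
two mirrors would have a larger stabilizer. Hence the mirror of $s$ is
$G$-invariant and contains $B$. Each $g\in G$ acts on this plane as a rotation,
since otherwise $g$ or $gs$ would be a second reflection. So $B$ is a regular
polygon.

In the remaining case $B$ consists of \textsl{poles} of $G^+$, i.e.\ of points
on its rotation axes, and $B$ is one $G^+$-orbit or the union of two orbits of
equal size. The finite rotation groups and their orbits of poles are classical
\cite[Ch.~III]{Cox}:
\begin{itemize}
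\item cyclic: two antipodal one-point orbits;
\item dihedral: a digon, and two regular $n$-gons forming a regular $2n$-gon
(for $n=2$, three mutually perpendicular digons);
\item tetrahedral: an octahedron, and two tetrahedra forming a cube;
\item octahedral: an octahedron, a cube and a cuboctahedron;
\item icosahedral: an icosahedron, a dodecahedron and an icosidodecahedron.
\end{itemize}
In each case $B$ is on the list.
\end{proof}

For the seven polyhedra $G$ acts irreducibly on $\mathbb R^3$. The symmetric
matrix $\sum_{w\in B}ww^{T}$ commutes with $G$, so it is scalar, and
\begin{equation}
\label{frame}
\sum_{w\in B}(u\cdot w)^2=k/3\qquad(u\in S^2).
\end{equation}

\section{Entropy of measurement as a power series}
\label{ENT}

The \textsl{entropy of measurement} $H(r)$ is the Shannon entropy of the
outcome in the state $r$, and the \textsl{relative entropy} is
$\widetilde H(r):=\ln k-H(r)$. It is convenient to reverse the Bloch vector and
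to put
\[
F(u):=k\widetilde H(-u)=\sum_{w\in B}(1-u\cdot w)\ln(1-u\cdot w),
\]
with $0\ln0:=0$. Since $(1-t)\ln(1-t)=-t+\sum_{n\geq2}t^n/(n(n-1))$ on $[-1,1]$
and $\sum_{w\in B}w=0$, we have
\begin{equation}
\label{series}
F(u)=\sum_{n\geq2}\frac1{n(n-1)}\sum_{w\in B}(u\cdot w)^n .
\end{equation}

From now on $B$ defines a HS-POVM and $v\in B$ is fixed. By transitivity $F$ is
constant on $B$. We are going to prove that
\begin{equation}
\label{goal}
F(u)<F(v)\qquad\text{for all }u\in S^2\setminus B.
\end{equation}
This also disposes of mixed states. Indeed, $F$ is convex, $F(0)=0$, and
$F(v)>0$ because the outcome in the state $-v$ is not uniformly distributed.
Thus (\ref{goal}) gives $F(su)\leq sF(u)\leq sF(v)<F(v)$ for $u\in S^2$ and
$0\leq s<1$.

\section{Global minima of entropy}
\label{GLO}

\subsection{The minimization method based on Bessel's inequality}
\label{method}

In this subsection $B=\{\pm v_1,\ldots,\pm v_m\}$, with $k=2m$ and $v_1=v$, is
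one of the six centrally symmetric solids in Tab.~\ref{kernels}. For
$u\in S^2$ and $n\geq0$ define the \textsl{moment differences}
\[
d_n=d_n(u):=\sum_{j=1}^m(v\cdot v_j)^{2n}-\sum_{j=1}^m(u\cdot v_j)^{2n},
\]
where $0^0:=1$. Then $d_0=0$, and $d_1=0$ by (\ref{frame}). Formula
(\ref{series}) becomes
\begin{equation}
\label{gap}
F(v)-F(u)=\sum_{n\geq2}a_nd_n,\qquad a_n:=\frac1{n(2n-1)}.
\end{equation}
Let $T:=\{v\cdot w:w\in B\}\setminus\{-1,1\}$ and $N:=|T|$, and put
\[
K(t):=\prod_{c\in T}(t-c),\qquad \Omega(\lambda):=\prod_{c\in T}(1-c^2\lambda).
\]
We define $e_n=e_n(u)$ by the identity of power series
\begin{equation}
\label{defe}
\sum_{n\geq0}e_n\lambda^n=\Omega(\lambda)\sum_{n\geq0}d_n\lambda^n .
\end{equation}
In particular $e_0=e_1=0$.

\begin{table}[ht]
\caption{The centrally symmetric solids and their polynomials $K$.}
\label{kernels}
\centering
\renewcommand{\arraystretch}{1.25}
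\begin{tabular}{lcl}
\hline
solid & $N$ & $K(t)$\\
\hline
octahedron & $1$ & $t$\\
cube & $2$ & $t^2-\frac19$\\
cuboctahedron & $3$ & $t(t^2-\frac14)$\\
icosahedron & $2$ & $t^2-\frac15$\\
dodecahedron & $4$ & $(t^2-\frac19)(t^2-\frac59)$\\
icosidodecahedron & $7$ & $t(t^2-\frac14)(t^4-\frac34t^2+\frac1{16})$\\
\hline
\end{tabular}
\end{table}

A polynomial $p$ is \textsl{positive definite} if the matrix
$(p(x_i\cdot x_j))_{i,j}$ is positive semi-definite for every finite family of
points $x_i\in S^2$. The Legendre polynomials $P_n$ are positive definite, by
the addition theorem for spherical harmonics \cite{Sch}. The property is
preserved by non-negative linear combinations and, by Schur's product theorem,
by products.

\begin{lemma}
\label{bessel}
For every $u\in S^2$ we have $0\leq e_N\leq e_{N+1}\leq\ldots\leq K(1)^2$. If
$u\notin B$, then $e_n\to K(1)^2>0$.
\end{lemma}

\begin{proof}
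As $T=-T$, we have $K(t)^2=\prod_{c\in T}(t^2-c^2)=t^{2N}\Omega(t^{-2})$.
Moreover $K(1)>0$, and by transitivity $K(v_i\cdot v_j)=0$ for $i\neq j$. Hence
for $n\geq N$
\begin{equation}
\label{tail}
e_n=K(1)^2-\sum_{j=1}^m(u\cdot v_j)^{2(n-N)}K(u\cdot v_j)^2 .
\end{equation}
This proves everything except $e_N\geq0$.

The polynomial $K$ is positive definite, because $t=P_1$,
$t^2-c=\frac23P_2+(\frac13-c)$, and
\begin{align*}
(t^2-\tfrac19)(t^2-\tfrac59)&=\tfrac8{35}P_4+\tfrac8{63}P_2+\tfrac{16}{405},\\
t^4-\tfrac34t^2+\tfrac1{16}&=\tfrac8{35}P_4+\tfrac1{14}P_2+\tfrac1{80}.
\end{align*}
So the matrix of $K/K(1)$ on the points $u,v_1,\ldots,v_m$ is the Gram matrix
of some unit vectors $\xi,\xi_1,\ldots,\xi_m$. The vectors $\xi_1,\ldots,\xi_m$
are orthonormal, and Bessel's inequality
$\sum_j\langle\xi,\xi_j\rangle^2\leq1$ says precisely that $e_N\geq0$.
\end{proof}

The next lemma takes us back from $e_n$ to the entropy.

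\begin{lemma}
\label{sum}
Let $u\in S^2\setminus B$. Then $F(u)<F(v)$ under either of the following
conditions:
\begin{enumerate}
\item[(a)] $e_2+\ldots+e_n\geq0$ whenever $2\leq n<N$;
\item[(b)] $\sum_{n\geq2}a_ne_n>0$, and there is $q\geq2$ such that $e_n=0$ for
$n<q$ and $e_n\geq0$ for $n>q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $1/\Omega(\lambda)=\sum_{j\geq0}h_j\lambda^j$. This is a product of
geometric series with ratios $c^2\lambda$, where $0\leq c^2<1$, so $h_0=1$,
$h_j\geq0$ and $\sum_jh_j<\infty$. By (\ref{defe}),
$d_n=\sum_{j=0}^nh_je_{n-j}$. The sequence $(e_n)$ is bounded, so we may
rearrange (\ref{gap}) to get
\[
F(v)-F(u)=\sum_{j\geq0}h_jS_j,\qquad S_j:=\sum_{n\geq2}a_{n+j}e_n .
\]
It suffices to show that each $S_j$ is positive.

Under (a), Lemma~\ref{bessel} shows that the sums $s_n:=e_2+\ldots+e_n$ are
non-negative for all $n$, positive for large $n$, and $O(n)$. Summation by
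parts gives $S_j=\sum_{n\geq2}(a_{n+j}-a_{n+j+1})s_n>0$.

Under (b), note that
$a_{n+j}/a_n=\frac n{n+j}\cdot\frac{2n-1}{2n+2j-1}$ is non-decreasing in $n$.
Hence $S_j\geq(a_{q+j}/a_q)S_0>0$.
\end{proof}

\subsection{Icosahedral invariant polynomials}
\label{inv}

Let $B$ be the icosahedron, dodecahedron or icosidodecahedron, so that $G$ is
the full icosahedral group. We use one fact from invariant theory: the algebra
of $G$-invariant polynomials on $\mathbb R^3$ is generated by $|x|^2$ and two
homogeneous polynomials $J_6$, $J_{10}$ of degrees $6$ and $10$
\cite[Secs.~3.5 and 3.7]{Hum}. Their explicit form is not needed. Let $V_n$ be
the space of restrictions to $S^2$ of invariant polynomials of degree at most
$n$. Then $V_4$ consists of constants, $V_8=V_6$, and $V_{14}$ is spanned by
$1,J_6,J_{10},J_6^2$. The functions $d_n$ and $e_n$ belong to $V_{2n}$ and
vanish at $v$. Below, $\nabla$ denotes the gradient along the sphere.

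\begin{lemma}
\label{ico}
For these three solids the following hold.
\begin{enumerate}
\item[(i)] $d_2=0$ and $d_4=\frac{28}{15}d_3$.
\item[(ii)] Let $b\in V_6$. Then $\nabla b$ vanishes at all poles of $G^+$. If
$b$ takes three different values at poles, then $1,b,b^2,|\nabla b|^2$ is a
basis of $V_{14}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The function $d_2\in V_4$ is constant, hence zero. The function
$u\mapsto\sum_jP_8(u\cdot v_j)$ lies in $V_8=V_6$. It is a spherical harmonic of
degree $8$, so it is also orthogonal to $V_6$, and therefore vanishes. Since
$P_8$ is an even polynomial proportional to $t^8-\frac{28}{15}t^6+\ldots$ and
$d_0=d_1=d_2=0$, subtracting the values at $v$ and $u$ gives
$d_4=\frac{28}{15}d_3$.

(ii) At a pole, $\nabla b$ is a tangent vector fixed by a non-trivial rotation
of the tangent plane, so it is zero. If $b$ is the restriction of an invariant
polynomial $p$ of degree at most $6$, then $|\nabla b|^2$ is the restriction of
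$|\operatorname{grad}p|^2-(x\cdot\operatorname{grad}p)^2$. Thus all four
functions lie in $V_{14}$. Suppose that
$\alpha_0+\alpha_1b+\alpha_2b^2+\alpha_3|\nabla b|^2=0$. Evaluating at three
poles with different values of $b$ we get $\alpha_0=\alpha_1=\alpha_2=0$. Then
$\alpha_3=0$, as $b$ is not constant. Since $\dim V_{14}\leq4$, the claim
follows.
\end{proof}

\subsection{The main theorem}

\begin{theorem}[S\l omczy\'nski and Szymusiak]
\label{main}
Let $B$ be the set of Bloch vectors of a HS-POVM in dimension two. Among all
qubit states, the entropy of measurement is minimal, and the relative entropy
is maximal, exactly at the states with Bloch vectors $-w$, $w\in B$.
\end{theorem}

\begin{proof}
By Sec.~\ref{ENT} it is enough to prove (\ref{goal}) for the sets listed in
Proposition~\ref{list}. Let $u\in S^2\setminus B$.

\medskip
\textsl{Case I (prismatic symmetry)}\smallskip

\textbf{Regular $k$-gon, $k\geq2$}. Take the vertices
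$(\cos\frac{2\pi j}k,\sin\frac{2\pi j}k,0)$ and write
$u=(\rho\cos\varphi,\rho\sin\varphi,z)$ with $0\leq\rho\leq1$. Expanding the
powers of the cosine and summing over the $k$-th roots of unity, we obtain
\[
\sum_{w\in B}(u\cdot w)^n=\frac k{2^n}
\sum_{\substack{0\leq l\leq n\\ k\,\mid\,n-2l}}\binom nl\rho^n\cos((n-2l)\varphi).
\]
No term exceeds its value at the vertex $\rho=1$, $\varphi=0$. The term with
$n=k$ and $l=0$ is strictly smaller, because $\rho^k\cos k\varphi<1$ for
$u\notin B$. Now (\ref{goal}) follows from (\ref{series}).

\medskip
\textsl{Case II (tetrahedral symmetry)}\smallskip

\textbf{Tetrahedron}. By (\ref{frame}), the probabilities
$p_w=(1-u\cdot w)/4$ satisfy $\sum_wp_w^2=1/3$, so they are not all equal. They
are all positive, as $u\notin B$. Strict concavity of the logarithm gives
\[
H(-u)=-\sum_wp_w\ln p_w>-\ln\sum_wp_w^2=\ln3 .
\]
In the state $-v$ the probabilities are $0,\frac13,\frac13,\frac13$, so
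$H(-v)=\ln3$.

\medskip
\textsl{Case III (octahedral symmetry)}\smallskip

\textbf{Octahedron and cube}. Here $N\leq2$, so condition (a) of
Lemma~\ref{sum} holds vacuously.

\smallskip
\textbf{Cuboctahedron}. Here $N=3$, $e_2=d_2$ and $e_3=d_3-\frac12d_2$. If
$d_2\geq0$, then (a) holds. Assume that $d_2<0$. The vertices are the
permutations of $(\pm1,\pm1,0)/\sqrt2$. For $u=(x,y,z)$ and
$I_n:=x^n+y^n+z^n$, the binomial formula and $I_2=1$ give
\[
d_2=\tfrac12I_4-\tfrac14,\qquad d_3=\tfrac{17}{16}-\tfrac{15}4I_4+\tfrac{13}4I_6 .
\]
So $I_4=\frac12+2d_2$, and the Cauchy--Schwarz inequality yields
$I_6\geq I_4^2\geq\frac14+2d_2$. Hence $d_3\geq-d_2$. By Lemma~\ref{bessel},
$e_n\geq e_3\geq\frac32|d_2|$ for all $n\geq3$. Therefore
\[
\sum_{n\geq2}a_ne_n\geq|d_2|\Big(-\frac16+\frac32\Big(\frac1{15}+\frac1{28}+\frac1{45}\Big)\Big)>0,
\]
and (b) holds with $q=2$.

\medskip
\textsl{Case IV (icosahedral symmetry)}\smallskip

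\textbf{Icosahedron}. Since $N=2$, condition (a) holds vacuously.

\smallskip
\textbf{Dodecahedron}. Here $N=4$ and
$\Omega(\lambda)=1-\frac43\lambda+\ldots$. By Lemma~\ref{ico}(i), $e_2=0$,
$e_3=d_3$ and $e_4=(\frac{28}{15}-\frac43)d_3=\frac8{15}e_3$.
Lemma~\ref{bessel} gives $e_4\geq0$. Hence $e_3\geq0$, and (a) holds.

\smallskip
\textbf{Icosidodecahedron}. Here $N=7$ and
\begin{equation}
\label{Omega}
\Omega(4\lambda)=(1-4\lambda+4\lambda^2-\lambda^3)^2
=1-8\lambda+24\lambda^2-34\lambda^3+24\lambda^4-\ldots
\end{equation}
Put $b:=d_3/15\in V_6$. By Lemma~\ref{ico}(i),
\begin{equation}
\label{low}
e_2=0,\qquad e_3=15b,\qquad e_4=-2b .
\end{equation}
We claim that on the whole sphere
\begin{equation}
\label{claim}
e_5\geq-6b,\qquad e_6\geq-7b,\qquad e_7\geq-\tfrac{139}{16}b .
\end{equation}

Let us first see that this suffices. If $b(u)\geq0$, then the sums
$e_2+\ldots+e_n$ for $n=2,\ldots,6$ are at least $0$, $15b$, $13b$, $7b$ and
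$0$, so (a) holds. If $b(u)<0$, then $e_4,e_5,e_6>0$, and Lemma~\ref{bessel}
gives $e_n\geq\frac{139}{16}|b|$ for $n\geq7$. From
$\sum_{n\geq1}a_n=2\ln2>1.3862$ and $a_1+\ldots+a_6<1.3065$ we get
$\sum_{n\geq7}a_n>0.0797$. Consequently
\[
\frac1{|b|}\sum_{n\geq2}a_ne_n\geq
-1+\Big(\frac2{28}+\frac6{45}+\frac7{66}\Big)+\frac{139}{16}\cdot0.0797
>-1+0.31+0.69=0,
\]
and (b) holds with $q=3$.

It remains to prove (\ref{claim}), which we do by evaluating at three points.
Let $\tau:=(1+\sqrt5)/2$. As vertices we take the cyclic permutations of
$(\pm1,0,0)$ and of $\frac12(\pm1,\pm\tau,\pm\tau^{-1})$, with $v=(1,0,0)$. Let
$u_1$, $u_2$, $u_3$ be the unit vectors in the directions $(\tau,1,0)$,
$(1,1,1)$, $(1,\tau,0)$. The points $v$, $u_1$ and $u_2$ are poles: they lie on
axes of order $2$, $5$ and $3$. The non-zero numbers among $4(x\cdot v_j)^2$,
$j=1,\ldots,15$, are
\[
\renewcommand{\arraystretch}{1.25}
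\begin{array}{ll}
x=v: & 4\ \text{(once)};\quad 1,\ \tau^{\pm2}\ \text{(four times each)};\\
x=u_1: & 4\tau^{\pm1}/\sqrt5\ \text{(five times each)};\\
x=u_2: & 4/3\ \text{(six times)};\quad 4\tau^{\pm2}/3\ \text{(three times each)};\\
x=u_3: & 4\tau^{\pm1}/\sqrt5\ \text{(once each)};\quad
\sqrt5\,\tau^{\pm1},\ \tau^{\pm1}/\sqrt5,\ \tau^{\pm3}/\sqrt5\ \text{(twice each)}.
\end{array}
\]
Each pair here has a rational sum $s$ and a rational product $p$, so its power
sums follow from the recurrence $y^{n+1}=sy^n-py^{n-1}$. At $v$ the sums of
$n$-th powers for $n=3,\ldots,7$ are $140$, $448$, $1520$, $5388$, $19760$.
Subtracting the corresponding sums at $u_i$ gives the upper half of
Tab.~\ref{values}, and multiplying by (\ref{Omega}) as in (\ref{defe}) gives
the lower half.

\begin{table}[ht]
\caption{Values for the icosidodecahedron. All decimals are exact.}
\label{values}
\centering
\renewcommand{\arraystretch}{1.2}
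\begin{tabular}{lccccc}
\hline
$n$ & $3$ & $4$ & $5$ & $6$ & $7$\\
\hline
$4^nd_n(u_1)$ & $12$ & $89.6$ & $496$ & $2438.88$ & $11240.32$\\
$4^nd_n(u_2)$ & $-20/9$ & $-448/27$ & $-4880/81$ & $-220/3$ & $560560/729$\\
$4^nd_n(u_3)$ & $0$ & $0$ & $16$ & $205.44$ & $1630.72$\\
\hline
$4^ne_n(u_1)$ & $12$ & $-6.4$ & $67.2$ & $213.28$ & $874.88$\\
$4^ne_n(u_2)$ & $-20/9$ & $32/27$ & $1552/81$ & $6964/81$ & $306544/729$\\
$4^ne_n(u_3)$ & $0$ & $0$ & $16$ & $77.44$ & $371.2$\\
\hline
\end{tabular}
\end{table}

At the poles $v$, $u_1$, $u_2$ the function $b$ takes the values $0$, $1/80$,
$-1/432$. By Lemma~\ref{ico}(ii), each of $e_5,e_6,e_7$ is a linear combination
of $1,b,b^2,|\nabla b|^2$. Since $\nabla b$ vanishes at the poles, the values
there determine the first three coefficients:
\begin{align*}
e_5&=-6b+900\,b^2+c_5|\nabla b|^2,\\
e_6&=-7b+\tfrac{3573}4\,b^2+c_6|\nabla b|^2,\\
e_7&=-\tfrac{139}{16}b+\tfrac{4147}4\,b^2+c_7|\nabla b|^2 .
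\end{align*}
At $u_3$ we have $b=0$ and $e_5,e_6,e_7>0$, so the constants $c_5,c_6,c_7$ are
positive. Discarding the squares we obtain (\ref{claim}).
\end{proof}

\begin{remark}
For the regular polygons and the Platonic solids the same proof applies to the
Tsallis and R\'enyi entropies of order $\alpha\in(0,2)$, $\alpha\neq1$. One
replaces $(1-t)\ln(1-t)$ by the strictly convex function
$((1-t)^\alpha-1)/(\alpha-1)$, whose Taylor coefficients of order $n\geq2$ are
positive and summable. Case~I is unchanged, and Case~II uses the strict
concavity of $p^{\alpha-1}/(\alpha-1)$. For the other four Platonic solids we
have shown that all $e_n$ are non-negative, so $d_n\geq e_n\geq0$, with $d_n>0$
for large $n$ if $u\notin B$. Apart from the cube and the dodecahedron this
extension is noted in \cite[Remark~1]{SS}; for the cube compare \cite{NR}.
\end{remark}

\begin{remark}
For the two quasi-regular solids a term-by-term comparison is impossible. At a
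pole of order $3$ we have $d_2=-1/12$ for the cuboctahedron and $d_3=-5/144$
for the icosidodecahedron. This is why condition (b) of Lemma~\ref{sum}, which
involves the actual sizes of the coefficients $a_n$, is needed in exactly these
two cases.
\end{remark}

\section{Informational power}
\label{POW}

If the states $r_i$ are prepared with probabilities $\pi_i$, then the mutual
information between the preparation and the outcome equals
$H(\sum_i\pi_ir_i)-\sum_i\pi_iH(r_i)$. The informational power $W$ is the
maximum of this quantity over all ensembles \cite{DDS,OCMB}. By
Theorem~\ref{main} it is at most $\ln k-H(-v)$. The uniform ensemble on $-B$
has barycentre $0$ and so attains this bound. We thus recover the formula of
\cite{SS}.

\begin{corollary}
The informational power of a HS-POVM in dimension two, with the set of Bloch
vectors $B$, is
\[
W=\frac1{|B|}\sum_{w\in B}(1-v\cdot w)\ln(1-v\cdot w),
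\]
where $v$ is any element of $B$.
\end{corollary}

\end{document}
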